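# The Price of Linear Loss Estimators in Nonstochastic Linear Partial Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear partial monitoring, losses and observations are both linear in the outcome, so it is natural to estimate the former by linear functions of the latter. This choice underlies the efficient exploration-by-optimization policy of Di Gennaro, Eldowa, and Cesa-Bianchi. We show that it can cost a polynomial factor in the regret. On the $L_1$ ball of $\mathbb R^d$, we construct a locally observable game with only two distinct loss functions and minimax regret at most $7\sqrt T$. In this game, every policy that keeps $m$ linear measurements of each observation suffers regret $\Omega(\min\{T,\sqrt{dT/m}\})$, however it selects and processes them. This is tight for every $m\le d$ up to a logarithmic factor. We extend the construction to hard (globally observable) games and to every symmetric loss space, and we complement it with an upper bound valid in all globally observable games. Together, these results identify the worst-case price of linear estimators at long horizons as the type-2 constant of the loss space, up to logarithmic factors.

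## 1 Introduction

Partial monitoring describes online learning problems in which feedback and loss are separate objects. The learner repeatedly picks an action, pays a loss determined by a hidden outcome, and sees a signal that may say little about this loss. For finite games, observability conditions determine how the minimax regret grows with the horizon $T$. Apart from trivial and hopeless cases, the rate is $\sqrt T$ or $T^{2/3}$ [2]. The same classification holds in stochastic *linear* partial monitoring, where losses and signals are linear in a vector-valued outcome [3].

Against an adversary, the main general method is exploration-by-optimization (EXO) [4, 5]. It optimizes a sampling distribution jointly with a loss estimator, which may be any function of the signal. Di Gennaro, Eldowa, and Cesa-Bianchi [1] made this method efficient in linear games by committing to an estimator that is linear in the signal. They obtained the correct rates in $T$ with explicit game-dependent constants, and showed that these constants are nearly optimal in several examples. They left open how the minimax regret depends on the game in general.

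One could try to improve their guarantees with a sharper analysis, another regularizer, or better weights in the estimator. We ask how far all such improvements can go. There is reason to expect linearity to be harmless. With two competing actions, the learner only needs to track one linear functional of the outcome. For estimating one linear functional from Gaussian observations, affine estimators are minimax up to a constant factor on every convex parameter set [8]. We show that the analogous statement fails in the nonstochastic game.

### 1.1 Contributions

Call a policy *$m$-linear* if it retains only $m$ linear measurements of each signal. The policy of [1] is $k^*$-linear, where $k^*$ is the number of Pareto optimal actions. Our lower bounds are information-theoretic and hold at every horizon, in games with $k^*\le3$.

- **$L_p$ balls (Theorem 1).** For $1\le p\le2$, we construct a locally observable game in which $m$-linear policies lose a factor $(d/m)^{1/p-1/2}$, unless their regret is already linear in $T$. In a globally observable companion, they lose the $2/3$ power of this factor. Both bounds are tight in these games up to a logarithm. Thus, for fixed $p<2$, the minimax rate requires $\Omega(d)$ measurements per round, even though the features span at most two dimensions.
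- **All symmetric loss spaces (Theorem 2).** The same conclusion holds with the factor $\tau/(\tau_m\log^2d)$. Here $\tau$ is the type-2 constant of the loss space, and $\tau_m\le\sqrt m$ is its restriction to $m$ vectors.
- **Sharpness (Theorem 3).** In every globally observable game and for large $T$, EXO with optimized linear estimators is within a factor $O(\tau\log k^*)$ of the minimax regret.

### 1.2 Additional related works

General relations between adversarial regret and the information ratio or the Decision-Estimation Coefficient appear in [5, 6, 7]. They concern unrestricted estimators. The lower bounds of [1, 3] apply to all policies. We know of no earlier separation between linear and unrestricted loss estimators in linear partial monitoring.

In offline statistics, linear recovery of a *vector* is nearly optimal on quadratically convex sets and spectratopes, and can be poor on $L_p$ bodies with $p<2$ [9, 10]. A related distinction between linear and nonlinear *updates* is studied in [11]. Our policies may use any update. Limits on the number of observed coordinates are studied in [12, 13], where the learner has many more quantities to estimate than it can observe. In our games there are at most two such quantities.

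The geometry we use is classical. The link between type 2 and bounded linear extensions goes back to Maurey [14], with converse results by Milman and Pisier [15, 16]. Our construction builds on their trace-duality approach and on Kashin's subspaces [17]. Sparse random vectors are familiar hard instances for sketching [18], and Gaussian perturbations of the loss vector are standard in regret lower bounds [1, 19].

## 2 Preliminaries

**Notation.** We write $|x|$ for the Euclidean norm, $\|x\|_A^2=x^\top Ax$, and $A^\dagger$ and $\operatorname{col}(A)$ for the pseudoinverse and column space. The vector $g$ is standard Gaussian. The letters $c,C$ denote positive universal constants, which $\lesssim$, $\gtrsim$, and $\asymp$ suppress. The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Applied to random variables, it refers to their laws.

### 2.1 Problem setting

We use the model of [1] with a loss space $\mathcal L\subset\mathbb R^d$ that is the unit ball of a norm $\|\cdot\|$. The dual norm is $\|\cdot\|_*$. Each of $k$ actions $a\in\mathcal A$ has a feature $\psi_a\in\mathbb R^d$ and an observation matrix $M_a$ with $d$ rows. We assume $\|\psi_a-\psi_b\|_*\le2$ for all $a,b$.

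An oblivious adversary fixes $\ell_1,\dots,\ell_T\in\mathcal L$. In round $t$, the learner plays $A_t$ and receives the signal $\phi_t=M_{A_t}^\top\ell_t$. Its regret is
$$R_T=\mathbb E\sum_{t=1}^T\psi_{A_t}^\top\ell_t-\min_a\sum_{t=1}^T\psi_a^\top\ell_t,$$
and $R_T^*$ is the minimax value. The set $\mathcal A^*$ contains one action for each vertex of the convex hull of the features, and $k^*=|\mathcal A^*|$.

A game is *globally observable* if all feature differences lie in the span of the columns of the observation matrices. It is *locally observable* if, for every convex $S\subseteq\mathbb R^d$, this remains true after keeping only the actions that are optimal for some point of $S$.

Define the gap $\Delta_\theta(a)=\psi_a^\top\theta-\min_b\psi_b^\top\theta$, and extend it linearly to distributions over actions. If the $\ell_t\in\mathcal L$ are i.i.d. with mean $\theta$, then $\mathbb E\sum_t\Delta_\theta(A_t)$ is at most the worst-case regret of the policy.

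### 2.2 Linear policies and type constants

**Definition 1.** A policy is *$m$-linear* if, in each round, it selects $A_t$ together with a matrix $W_t$ having $m$ columns, and learns only the reading $W_t^\top\phi_t$. Both choices may depend arbitrarily on its internal randomness and on earlier readings. The minimax regret over such policies is $R_T^{(m)}$.

Algorithm 1 of [1] uses the signal only through the estimates
$$\hat y_t(a)=(\psi_a-\bar\psi_t)^\top Q_t^\dagger M_{A_t}\phi_t,\qquad a\in\mathcal A^*,$$
where the anchor $\bar\psi_t$ and the matrix $Q_t$ are determined by the past. It is therefore $k^*$-linear. It remains so if one changes the weights, adds a bias, clips the estimates, or replaces the update and exploration rules.

Let $\tau_m$ be the smallest constant such that
$$\mathbb E\Big\|\sum_{i=1}^m g_ix_i\Big\|^2\le\tau_m^2\sum_{i=1}^m\|x_i\|^2\qquad\text{for all }x_1,\dots,x_m.$$
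The *type-2 constant* is $\tau=\sup_m\tau_m$. John's theorem gives $\tau\le\sqrt d$. The triangle and Cauchy–Schwarz inequalities give $\tau_{jm}\le\sqrt j\,\tau_m$, and hence $\tau_m\le\sqrt m$.

### 2.3 Examples

**$L_p$ balls with $p\le2$.** Comparison with the Euclidean norm gives $\tau\le d^{1/p-1/2}$. Also $\tau_m\le m^{1/p-1/2}$. Indeed, Minkowski's inequality bounds $(\mathbb E\|\sum_i g_ix_i\|_p^2)^{1/2}$ by $(\sum_j(\sum_i x_{ij}^2)^{p/2})^{1/p}\le(\sum_i\|x_i\|_p^p)^{1/p}$, and Hölder's inequality concludes.

**$L_p$ balls with $p\ge2$.** Standard Gaussian moment bounds give $\tau\lesssim\sqrt{\min\{p,\log d\}}$.

**The polar of the features.** Here $\|\ell\|=\max_{a\in\mathcal A^*}|\psi_a^\top\ell|$, so $\tau\lesssim\sqrt{\log k^*}$ when $k^*\ge2$.

## 3 Hard Games for Linear Policies

In our games, the learner sees the loss of interest plus a large nuisance term, together with side information about the nuisance. The side information allows an accurate prediction of the nuisance, but no accurate linear one. Proofs for this section are in Appendix B.

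Let $d\ge3$. By Auerbach's lemma, there are unit vectors $h_1,h_2$ and unit dual vectors $f_1,f_2$ with $f_i^\top h_j=\mathbb 1\{i=j\}$. For $L_p$ balls we take $h_i=f_i=e_i$. Set
$$X=\ker f_1\cap\ker f_2,\qquad P\ell=\ell-(f_1^\top\ell)h_1-(f_2^\top\ell)h_2\in X.$$
Note that $\|P\ell\|\le3\|\ell\|$.

**Definition 2.** A *decoy of strength $\Gamma$* in $X$ consists of a linear map $V$ on $X$, linear functionals $u_1,\dots,u_n$, and a finitely supported random vector $Z$ in the unit ball of $X$, such that:

- **(D1)** $\frac1n\sum_i(u_i^\top x)^2\le\|x\|^2$ for every $x\in X$ with $Vx=0$;
- **(D2)** $\mathbb P\big(|u_i^\top Z+w^\top VZ|\ge\Gamma\big)\ge c_0$ for every $i$ and every vector $w$.

Here $c_0$ is a universal constant, fixed in Appendix C. A decoy of strength $1$ always exists. Take $V=0$, a constant unit vector $Z$, and a unit functional $u_1$ with $u_1^\top Z=1$.

For $i\in[n]$ and $\sigma\in\{\pm1\}$, the *probe* $(i,\sigma)$ returns the signal
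$$\big(VP\ell,\ \ f_2^\top\ell,\ \ f_1^\top\ell+\sigma u_i^\top P\ell\big).$$

**The game $G_{\rm loc}$.** Actions are triples $(s,i,\sigma)$ with $s\in\{\pm1\}$. Such an action has feature $sf_1$ and returns probe $(i,\sigma)$. Averaging two probes with opposite signs recovers $f_1^\top\ell$, and this is possible with either value of $s$. So the game is locally observable, with $k^*=2$.

**The game $G_{\rm glo}$.** Two actions have features $\pm f_1$ and return the zero signal. In addition, each probe is an action with feature $f_2$. The game is globally observable, with $k^*=3$. It is not locally observable, since only the two uninformative actions are optimal at $h_2$.

The learner can choose a random probe and subtract a prediction of the nuisance. The random sign makes the resulting estimator unbiased, whatever the prediction rule.

**Lemma 1.** *Suppose that a possibly randomized rule maps $Vx$ to $\tilde x\in X$, and that*
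$$\mathbb E\,\frac1n\sum_i\big(u_i^\top(x-\tilde x)\big)^2\le\rho^2\qquad\text{for all }x\in P\mathcal L.$$
*Then regret at most $\sqrt{(1+\rho^2)T}$ is achievable in $G_{\rm loc}$. For any $\gamma\in(0,1]$, regret at most $2\gamma T+\sqrt{(3+2\rho^2)T/\gamma}$ is achievable in $G_{\rm glo}$. If the rule uses only $m-2$ linear measurements of $Vx$, drawn in advance, these policies are $m$-linear.*

Let $\tilde x$ be a minimum-norm solution of $V\tilde x=Vx$ in $X$. Then $\|x-\tilde x\|\le6$, so (D1) gives $\rho=6$ regardless of $\Gamma$. On the $L_1$ ball, this rule costs one linear program per round.

The lower bound needs more than a large variance for linear estimators, because a policy may post-process its readings. We need a single bounded noise distribution under which every set of $m$ measurements is nearly uninformative.

**Lemma 2.** *For every $m\ge1$, there is a centered random vector $\xi\in X$ with $\|\xi\|\le1/2$ and the following property. Let $0<\varepsilon\le1/4$ and $\ell^\pm=\pm\varepsilon h_1+h_2/4+\xi$. For any probe, with resulting signals $\phi^\pm$, and any matrix $W$ with $m$ columns,*
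$$H^2(W^\top\phi^+,W^\top\phi^-)\lesssim(\varepsilon\tau_m/\Gamma)^2.$$

The noise consists of blocks, each a random combination of $O(m)$ copies of $Z$. For any given measurements, a block can absorb the change of sign with probability at least $7/8$. We add infinitely many independent blocks with geometrically decreasing weights, so that some block succeeds almost surely. A two-point argument then gives the following result.

**Proposition 1.** *Given a decoy of strength $\Gamma$, put $\Gamma_m=\Gamma/\tau_m$. For all $m,T\ge1$,*
$$
\begin{aligned}
G_{\rm loc}:&\qquad R_T^*\le7\sqrt T, &\qquad R_T^{(m)}&\gtrsim\min\{T,\ \Gamma_m\sqrt T\},\\
G_{\rm glo}:&\qquad R_T^*\le11\,T^{2/3}, &\qquad R_T^{(m)}&\gtrsim\min\{T,\ (\Gamma_mT)^{2/3}\}.
\end{aligned}\tag{1}
$$

## 4 Lower Bounds

It remains to find strong decoys. Proofs for this section are in Appendix C.

On an $L_p$ ball, we let $Z$ be a random coordinate vector and take $V$ and the $u_i$ from a random orthonormal frame. Kashin's theorem is used twice. It shows that the unit ball meets $\ker V$ in a set of small Euclidean radius, which gives (D1). It also shows that every available measurement is spread over many coordinates, which gives (D2).

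**Theorem 1.** *Let $\mathcal L$ be the unit $L_p$ ball, with $1\le p\le2$ and $d\ge3$. There are games $G_{\rm loc}$ and $G_{\rm glo}$ with $O(d)$ actions that satisfy (1), for all $m,T\ge1$, with*
$$\Gamma_m=(d/m)^{1/p-1/2}.$$
*In the same games, for $2\le m\le d$, the bounds on $R_T^{(m)}$ also hold in the reverse direction after replacing $\Gamma_m$ by $\big(\frac dm\log\frac{ed}m\big)^{1/p-1/2}$.*

For example, take $p=1$ and $T=d$. Under any tuning, the policy of [1] suffers regret $\Omega(T)$ in $G_{\rm loc}$, while the policy of Lemma 1 suffers at most $7\sqrt T$.

A general loss space has no preferred coordinates. We replace them by a linear image of $\mathcal L$ with small Gaussian width, and we draw $Z$ from an optimal design on that image.

**Theorem 2.** *Let $\mathcal L$ be the unit ball of any norm on $\mathbb R^d$, with $d\ge3$. There are games $G_{\rm loc}$ and $G_{\rm glo}$ with $O(d)$ actions that satisfy (1), for all $m,T\ge1$, with*
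$$\Gamma_m=\frac{\tau}{\tau_m\log^2d}.$$
*For the $L_p$ ball with $2\le p\le\infty$, one can take $\Gamma_m=\sqrt{\min\{p,\log d\}}/\tau_m$.*

## 5 A Matching Upper Bound

We now show that linear estimators cannot lose much more than this. Proofs for this section are in Appendix D.

Fix a globally observable game with $k^*\ge2$. Let $\mathcal C$ be the convex hull of $\{\ell\ell^\top:\ell\in\mathcal L\}$. For a positive definite $\Sigma\in\mathcal C$ and a distribution $\pi$ on $\mathcal A$, define
$$J_b=M_b(M_b^\top\Sigma M_b)^\dagger M_b^\top,\qquad J(\pi)=\sum_b\pi(b)J_b.$$
The variance of a weighted least-squares estimator is controlled by $J(\pi)^\dagger$.

Nearly Gaussian noise with covariance of order $\Sigma/\tau^2$ fits inside $\mathcal L$. A good unrestricted policy must cope with this noise, so its average play is a good design for least squares. To state this, fix a horizon $T'$ and set
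$$r=2R_{T'}^*/T',\qquad\kappa=C_1\tau^2T'r^2,$$
where $C_1$ is a sufficiently large universal constant.

**Lemma 3.** *The following holds once $T'$ exceeds a game-dependent threshold. For every $\theta\in\mathcal L$, positive definite $\Sigma\in\mathcal C$, and $s\ge0$, there is a distribution $\pi$ with $\Delta_\theta(\pi)\le6(s+r)$ such that*
$$(\psi_a-\psi_{a'})(\psi_a-\psi_{a'})^\top\preceq\kappa J(\pi)\qquad\text{whenever }\Delta_\theta(a),\Delta_\theta(a')\le s.$$

Following [1, 4], we apply the minimax theorem and mix one such design for each Pareto optimal action. We use a Tsallis regularizer close to the entropy, as in [20], and optimize over all unbiased linear estimators of loss differences.

**Theorem 3.** *For every globally observable game with $k^*\ge2$, there is $T_0$ such that, for all $T\ge T'\ge T_0$,*
$$R_T^{(k^*)}\lesssim R_{T'}^*\Big(\frac T{T'}+\tau\log k^*\sqrt{\frac T{T'}}\Big).$$

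Taking $T'=T$ gives $R_T^{(k^*)}\lesssim\tau\log k^*\cdot R_T^*$. Taking $T'=\lceil T/(\tau\log_2k^*)^2\rceil$ gives
$$\limsup_{T\to\infty}\frac{R_T^{(k^*)}}{T^{2/3}}\lesssim(\tau\log k^*)^{2/3}\limsup_{T\to\infty}\frac{R_T^*}{T^{2/3}}.$$
So the powers of $\tau$ obtained in Section 4 are correct in both regimes.

Define $\operatorname{price}(\mathcal L)$ as the supremum of $\limsup_T R_T^{(2)}/R_T^*$ over globally observable games on $\mathcal L$ with $k^*=2$. For $d\ge3$, Theorems 2 and 3 give
$$\tau/\log^2d\ \lesssim\ \operatorname{price}(\mathcal L)\ \lesssim\ \tau.$$
We now return to the examples of Section 2.3.

**$L_p$ balls with $p\le2$.** Here $\operatorname{price}(\mathcal L)\asymp d^{1/p-1/2}$. In particular, the largest price among all $d$-dimensional loss spaces is $\Theta(\sqrt d)$.

**$L_p$ balls with $p\ge2$.** Here $\operatorname{price}(\mathcal L)\asymp\sqrt{\min\{p,\log d\}}$. The price grows without bound even on the standard loss space $[-1,1]^d$.

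**The polar of the features.** For this choice of $\mathcal L$, which [1] uses in its examples, optimized linear estimators are within a factor $O(\log^{3/2}k^*)$ of the minimax regret for large $T$.

## 6 Limitations and Future Work

For general loss spaces, a factor $\log^2d$ separates our bounds. The upper bound also carries a factor $\log k^*$ and requires a game-dependent minimum horizon. The dependence on $m$ is matched in the games of Theorem 1, but we have not shown that these are the hardest games for each $m$.

Our games have high-dimensional signals. This is unavoidable under Definition 1, since a signal with at most $m$ coordinates can be retained in full. Finally, the measurements within a round are selected simultaneously, as they are for a linear estimator. Our proof does not cover policies that select them one at a time.

## References

[1] F. Di Gennaro, K. Eldowa, N. Cesa-Bianchi. Instance-dependent regret bounds for nonstochastic linear partial monitoring. arXiv:2510.19158, 2025.

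[2] G. Bartók, D. Foster, D. Pál, A. Rakhlin, C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Math. Oper. Res.*, 2014.

[3] J. Kirschner, T. Lattimore, A. Krause. Linear partial monitoring for sequential decision-making: algorithms, regret bounds and applications. *JMLR*, 2023.

[4] T. Lattimore, C. Szepesvári. Exploration by optimisation in partial monitoring. *COLT*, 2020.

[5] T. Lattimore, A. György. Mirror descent and the information ratio. *COLT*, 2021.

[6] T. Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. *COLT*, 2022.

[7] D. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.

[8] D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.

[9] D. Donoho, R. Liu, B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Ann. Statist.*, 1990.

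[10] A. Juditsky, A. Nemirovski. Near-optimality of linear recovery from indirect observations. *Math. Stat. Learn.*, 2018.

[11] C. Cheng, J. Duchi, D. Levy. Geometry, computation, and optimality in stochastic optimization. Manuscript, 2024.

[12] Y. Seldin, P. Bartlett, K. Crammer, Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. *ICML*, 2014.

[13] E. Hazan, T. Koren. Linear regression with limited observation. *ICML*, 2012.

[14] B. Maurey. Un théorème de prolongement. *C. R. Acad. Sci. Paris*, 1974.

[15] V. Milman, G. Pisier. Banach spaces with a weak cotype 2 property. *Israel J. Math.*, 1986.

[16] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge, 1989.

[17] B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*, 1977.

[18] E. Price, D. Woodruff. $(1+\epsilon)$-approximate sparse recovery. *FOCS*, 2011.

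[19] O. Shamir. On the complexity of bandit linear optimization. *COLT*, 2015.

[20] J. Zimmert, T. Lattimore. Connections between mirror descent, Thompson sampling and the information ratio. *NeurIPS*, 2019.

[21] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

[22] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge, 2020.

[23] R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 2008.

[24] A. Cohen, W. Dahmen, R. DeVore. Compressed sensing and best $k$-term approximation. *J. Amer. Math. Soc.*, 2009.

## A Auxiliary Results

We use the following published results. Random subspaces are uniformly distributed, and $\omega(K)=\mathbb E\sup_{x\in K}g^\top x$ denotes Gaussian width.

- **(F1) Uniform convergence** [21, Ch. 8]. For a class of sets of VC dimension $v\ge1$ and the empirical measure $P_N$ of $N$ i.i.d. samples, $\mathbb E\sup_S|P_N(S)-P(S)|\lesssim\sqrt{v/N}$.
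- **(F2) Kashin's theorem** [17; 16, Ch. 6]. There is a universal $c_1\in(0,1]$ such that, with probability at least $2/3$, a random subspace of $\mathbb R^D$ of dimension at most $7D/8$ satisfies $\|x\|_1\ge c_1\sqrt D|x|$ for all its elements.
- **(F3) Dvoretzky–Milman theorem** [16, Ch. 4]. There is a universal $c_2\in(0,1]$ with the following property. Suppose that a norm $\nu\le|\cdot|$ on $\mathbb R^D$ has $\mathbb E\nu(g)\ge\sqrt{D/\pi}$. Then, with probability at least $2/3$, $\nu\ge|\cdot|/4$ on a random subspace of dimension at most $c_2D$.
- **(F4) Low $M^*$ estimate** [21, Ch. 9]. For a symmetric convex body $K$ and a random subspace $E$ of codimension $n$, $\mathbb E\operatorname{diam}(K\cap E)\lesssim\omega(K)/\sqrt n$.
- **(F5) Pisier's inequality** [16, Ch. 2]. If $\varphi$ takes values in a $D$-dimensional normed space, then $\mathbb E\|\sum_ig_i\mathbb E[g_i\varphi(g)]\|^2\lesssim\log^2(2D)\,\mathbb E\|\varphi(g)\|^2$.
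- **(F6) Kiefer–Wolfowitz theorem** [22, Ch. 21]. If a compact set $K$ spans $\mathbb R^D$, there is a finitely supported $Y\in K$ such that $S=\mathbb EYY^\top$ is invertible and $y^\top S^{-1}y\le D$ for all $y\in K$.
- **(F7) Subspace embedding** [23]. Fix $K$ subspaces of dimension at most $s$. Let $S$ have $m\ge C(s+\log K)$ rows and i.i.d. $\mathcal N(0,1/m)$ entries. With probability at least $1/2$, $|Sy|\ge|y|/2$ on all these subspaces.

We also use the Paley–Zygmund inequality $\mathbb P(U\ge\mathbb EU/2)\ge(\mathbb EU)^2/(4\mathbb EU^2)$ for $U\ge0$.

**Lemma 4.** *If a matrix $B$ satisfies $\mathbb E\|Bg\|^2\le1$, there is a symmetric random vector $\zeta$ with $\|B\zeta\|\le1$ and $H^2(\zeta,\zeta+v)\le27|v|^2$ for all $v$.*

*Proof.* For every $w$, we have $|B^\top w|^2=\mathbb E(w^\top Bg)^2\le\|w\|_*^2$. Hence $\|Bv\|\le|v|$.

Let $\gamma$ be the standard Gaussian density, let $\chi(s)=\min\{1,(3-s)_+\}$, and put $f(x)=\chi(\|Bx\|)\sqrt{\gamma(x)}$. Markov's inequality gives $\int f^2\ge\mathbb P(\|Bg\|\le2)\ge3/4$. Almost everywhere,
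$$|\partial_vf(x)|\le\big(|v|+|v^\top x|/2\big)\sqrt{\gamma(x)}.$$
Therefore $\|f-f(\cdot-v)\|_{L_2}\le\|\partial_vf\|_{L_2}\le\frac32|v|$.

A vector $\zeta'$ with density $f^2/\int f^2$ thus satisfies $\|B\zeta'\|\le3$ and $H^2(\zeta',\zeta'+v)\le3|v|^2$. Take $\zeta=\zeta'/3$. ∎

The next lemma uses a stopping argument similar to that of [6, Lemma 7].

**Lemma 5.** *Let $P,Q$ be laws of a finite sequence. Let $d_t$ be the squared Hellinger distance between their conditional laws at step $t$, given the past. Then $\operatorname{TV}(P,Q)\le3(\mathbb E_P\sum_td_t)^{1/3}$.*

*Proof.* Put $S=\mathbb E_P\sum_td_t$ and fix $\delta>0$. Let $Q'$ use the kernel of $Q$ at step $t$ if $\sum_{s\le t}d_s\le\delta$, and the kernel of $P$ otherwise.

Along every path, the squared distances between the kernels of $P$ and $Q'$ sum to at most $\delta$. Backward induction on the affinity $1-H^2/2$, using $(1-u)(1-v)\ge1-u-v$, gives $H^2(P,Q')\le\delta$. So $\operatorname{TV}(P,Q')\le\sqrt\delta$.

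The measures $Q$ and $Q'$ agree on the event $\{\sum_td_t\le\delta\}$. Hence
$$\operatorname{TV}(Q,Q')\le Q'\Big(\sum_td_t>\delta\Big)\le S/\delta+\sqrt\delta.$$
Add the two bounds and take $\delta=S^{2/3}$, or let $\delta\to0$ if $S=0$. ∎

## B Proofs of Section 3

**Proof of Lemma 1.** Write $x=P\ell_t$. Draw $(i,\sigma)$ uniformly and independently of the randomness of the prediction rule. Subtracting $\sigma u_i^\top\tilde x$ from the last coordinate of the signal gives
$$\hat y=f_1^\top\ell_t+\sigma u_i^\top(x-\tilde x).$$
This has mean $f_1^\top\ell_t$ and second moment at most $1+\rho^2$.

Projected gradient descent has expected regret at most $\sqrt{vT}$ if it starts within distance $1$ of every comparator and receives unbiased gradients of second moment at most $v$.

In $G_{\rm loc}$, run it on $[-1,1]$ with gradient $\hat y$, and draw $s$ with mean equal to the current iterate.

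In $G_{\rm glo}$, run it on the simplex over the three features. With probability $\gamma$, play a uniform probe and use the gradient $(\hat y,-\hat y,f_2^\top\ell_t)/\gamma$. Otherwise, sample a feature from the iterate, play an action with that feature, and use the gradient $0$. The second moment is at most $(3+2\rho^2)/\gamma$, and exploration costs at most $2\gamma T$.

Besides the measurements used by the rule, both policies read at most the last two coordinates of the signal. ∎

**Proof of Lemma 2.** Let $N=C_2m$, where $C_2$ is a large universal integer. Draw independent copies $Z_{j,l}$ of $Z$, for $j\ge1$ and $l\in[N]$, and set
$$B_j=\frac{[Z_{j,1}\ \cdots\ Z_{j,N}]}{\tau_N\sqrt N}.$$
By the definition of $\tau_N$, every realization of $B_j$ satisfies the hypothesis of Lemma 4. Given these matrices, draw the corresponding vectors $\zeta_j$ independently, and define
$$\xi=\sum_{j\ge1}2^{-j-1}B_j\zeta_j.$$
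This vector is centered, lies in $X$, and has norm at most $1/2$.

Fix a probe $(i,\sigma)$ and a matrix $W$. The signals are $\phi^\pm=(V\xi,\ 1/4,\ \pm\varepsilon+\sigma u_i^\top\xi)$. Up to a common constant, the readings are
$$K^\top\xi\pm\varepsilon\alpha.$$
Here $\alpha^\top$ is the last row of $W$, and $K=\sigma u_i\alpha^\top+V^\top W'$ for a submatrix $W'$ of $W$. If $\alpha=0$, there is nothing to prove.

For each $\lambda\in\mathbb R^m$ with $\lambda^\top\alpha=1$, property (D2) gives $\mathbb P(|\lambda^\top K^\top Z|\ge\Gamma)\ge c_0$. Call block $j$ *good* if, for every such $\lambda$, at least $c_0N/2$ indices $l$ satisfy $|\lambda^\top K^\top Z_{j,l}|\ge\Gamma$.

The sets $\{y\in\mathbb R^m:|\lambda^\top y|\ge\Gamma\}$ are unions of two half-spaces, so they form a class of VC dimension $O(m)$. By (F1) and Markov's inequality, each block is good with probability at least $7/8$ when $C_2$ is large enough. The blocks are independent, so the index $j^*$ of the first good block satisfies
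$$\mathbb E\,4^{j^*}\le\sum_{j\ge1}4^j8^{1-j}=8.$$

By homogeneity, this block satisfies
$$|B_{j^*}^\top K\lambda|^2\ge\frac{c_0\Gamma^2}{2\tau_N^2}(\lambda^\top\alpha)^2\qquad\text{for all }\lambda\in\mathbb R^m.$$
Thus $B_{j^*}^\top K\lambda\mapsto\lambda^\top\alpha$ is a well-defined linear functional with squared norm at most $2\tau_N^2/(c_0\Gamma^2)$. Representing it by a vector $v$ gives
$$\alpha=K^\top B_{j^*}v,\qquad|v|^2\le\frac{2\tau_N^2}{c_0\Gamma^2}.$$

Now condition on all the matrices $B_j$. Translating $\zeta_{j^*}$ by $2^{j^*+2}\varepsilon v$ turns the minus reading into the plus reading. By Lemma 4 and data processing, the conditional squared Hellinger distance is at most $27\cdot4^{j^*+2}\varepsilon^2|v|^2$.

The matrices have the same law under both signs, and $H^2$ is jointly convex. Averaging over them and using $\tau_N^2\le C_2\tau_m^2$ proves the lemma. ∎

**Proof of Proposition 1.** The upper bounds follow from Lemma 1 with $\rho=6$ and $\gamma=T^{-1/3}$.

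For the lower bounds, fix an $m$-linear policy with worst-case regret $R$. Run it on i.i.d. copies of $\ell^+$ or of $\ell^-$, both of which lie in $\mathcal L$. Let $P_\pm$ be the resulting laws of its choices and readings. Let $S$ be the expected number of probes played under $P_+$. The choice $(A_t,W_t)$ is independent of the noise in round $t$, so Lemmas 2 and 5 give
$$\operatorname{TV}(P_+,P_-)\le C(\varepsilon^2S/\Gamma_m^2)^{1/3}.$$

Under $P_+$, every action whose feature is not $-f_1$ has gap at least $2\varepsilon$. Under $P_-$, every action with feature $-f_1$ has gap $2\varepsilon$. Adding the two regrets gives $2R\ge2\varepsilon T(1-\operatorname{TV}(P_+,P_-))$. Consequently,
$$R\ge\varepsilon T/2\qquad\text{or}\qquad S>c\,\Gamma_m^2/\varepsilon^2.$$

In $G_{\rm loc}$, we have $S=T$. The choice $\varepsilon=\min\{1/4,\Gamma_m\sqrt{c/T}\}$ rules out the second alternative.

In $G_{\rm glo}$, every probe has gap at least $1/4$, so $R\ge S/4$. Hence $R\gtrsim\min\{\varepsilon T,\Gamma_m^2/\varepsilon^2\}$. Take $\varepsilon=\min\{1/4,(\Gamma_m^2/T)^{1/3}\}$. ∎

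## C Proofs of Section 4

We identify $X$ with $\mathbb R^D$, where $D=d-2$, and fix $c_0=\min\{c_1^2/4,1/64\}$.

**Proof of Theorem 1.** If $D<4$, the decoy of strength $1$ and the rule $\tilde x=0$ prove all the claims. Assume that $D\ge4$, and let $n=\lfloor D/4\rfloor\ge D/8$.

*The decoy.* Draw a uniformly random orthonormal frame $v_1,\dots,v_n,o_1,\dots,o_n$, and let $V$ have rows $v_i^\top$. With positive probability, the inequality of (F2) holds both on $\ker V$ and on the span of the frame. Fix such a frame, and set
$$u_i=c_1\sqrt n\,D^{1/p-1/2}o_i.$$
For every $x$,
$$\frac1n\sum_i(u_i^\top x)^2\le c_1^2D^{2/p-1}|x|^2.\tag{2}$$
On $\ker V$, we have $c_1|x|\le\|x\|_1/\sqrt D\le D^{1/2-1/p}\|x\|_p$. This proves (D1).

Let $Z$ be a uniformly random coordinate vector, and consider $y=u_i+V^\top w$. Since $y$ lies in the span of the frame,
$$\mathbb E|y^\top Z|\ge c_1|y|/\sqrt D,\qquad\mathbb E(y^\top Z)^2=|y|^2/D.$$
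Moreover, $|y|\ge|u_i|$. The Paley–Zygmund inequality gives (D2) with $\Gamma=c_1|u_i|/(2\sqrt D)\gtrsim d^{1/p-1/2}$. Since $\tau_m\le m^{1/p-1/2}$, Proposition 1 yields (1).

*The reverse bounds.* Here $P$ is a coordinate projection, so $x=P\ell$ satisfies $\|x\|_p\le1$. Let $s=\lfloor cm/\log(ed/m)\rfloor$ for a small universal $c$. We exhibit a rule with at most $m-2$ measurements and
$$\mathbb E|x-\tilde x|^2\lesssim(s+1)^{1-2/p}.\tag{3}$$
The claim then follows from (2) and Lemma 1 with $\gamma=\min\{1,((1+\rho^2)/T)^{1/3}\}$, together with the trivial bound $2T$.

If $s=0$, take $\tilde x=0$. In $G_{\rm loc}$, the resulting policy reads a single coordinate, so it also matches the lower bound for $m=1$.

If $s\ge1$, we adapt the sparse recovery argument of [24]. For small enough $c$, we have $s\le c_1^2D/8$ and $m-2\ge C\big(2s+\log\binom D{2s}\big)$. Let $z$ be $2s$-sparse, and write $z=y+V^\top Vz$ with $y\in\ker V$. Then
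$$c_1\sqrt D|y|\le\|y\|_1\le\sqrt{2s}\,|z|+\sqrt D\,|Vz|.$$
Together with $|z|\le|y|+|Vz|$, this gives $|z|\le(4/c_1)|Vz|$.

Draw a Gaussian matrix $S$ with $m-2$ rows as in (F7), conditioned on the event that $|SVz|\ge|Vz|/2$ for all $2s$-sparse $z$. This event has probability at least $1/2$. Read $SVx$, and let $\tilde x$ minimize $|SV(x-\tilde x)|$ over $s$-sparse vectors.

Let $x_s$ retain the $s$ largest coordinates of $x$ in absolute value, so that $|x-x_s|\le s^{1/2-1/p}$. Then
$$|\tilde x-x_s|\lesssim|SV(\tilde x-x_s)|\le2|SV(x-x_s)|.$$
Conditioning at most doubles a nonnegative expectation, so $\mathbb E|SV(x-x_s)|^2\le2|x-x_s|^2$. This proves (3). ∎

**Proof of Theorem 2.** Let $\mathcal L_0$ be the unit ball of $X$, and let $\tau^X\ge1$ be its type-2 constant. Decomposing vectors along $h_1$, $h_2$, and $X$ gives $\tau\le2+3\tau^X\le5\tau^X$. By Proposition 1, it suffices to find a decoy of strength $\gtrsim\tau^X/\log^2d$.

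*Step 1: an image of small width.* Choose $U=[x_1\cdots x_M]$ with $\sum_i\|x_i\|^2=1$ and $(\mathbb E\|Ug\|^2)^{1/2}\ge\tau^X/2$. By duality, there is a function $\varphi$ with values in the dual of $X$ such that
$$\mathbb E\|\varphi(g)\|_*^2=1,\qquad\mathbb E\,\varphi(g)^\top Ug\ge\tau^X/2.$$
Put $A=\mathbb E[g\varphi(g)^\top]$. Then $\operatorname{tr}(AU)\ge\tau^X/2$, and (F5) gives $\omega(A\mathcal L_0)=\mathbb E\|A^\top g\|_*\lesssim\log d$.

The matrix $AU$ has at most $D$ nonzero singular values $s_1\ge s_2\ge\cdots$, and their sum is at least its trace. Hence some $j\le D$ satisfies $js_j\gtrsim\tau^X/\log d$. Let $A_1:X\to\mathbb R^j$ be $A$ followed by the coordinates along the top $j$ left singular vectors of $AU$. Then
$$A_1UU^\top A_1^\top\succeq s_j^2I_j,\qquad\omega(A_1\mathcal L_0)\lesssim\log d.$$
Here we used that a linear map increases Gaussian width by at most its operator norm.

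*Step 2: a bounded isotropic vector.* Apply (F6) to $A_1\mathcal L_0$. This gives a finitely supported $Z\in\mathcal L_0$ such that $S=\mathbb E[A_1ZZ^\top A_1^\top]$ satisfies
$$|S^{-1/2}A_1x|^2\le j\|x\|^2\qquad\text{for all }x.$$
Summing over $x=x_i$ gives $s_j^2\operatorname{tr}(S^{-1})\le j$. So the number $j'$ of eigenvalues of $S$ that are at least $s_j^2/2$ satisfies $j'\ge j/2$.

Let $A_2:X\to\mathbb R^{j'}$ be $S^{-1/2}A_1$ followed by the coordinates along the corresponding eigenvectors. With $Y=A_2Z$,
$$\mathbb EYY^\top=I_{j'},\qquad|Y|^2\le2j',\qquad\omega_0:=\omega(A_2\mathcal L_0)\lesssim\frac{\log d}{s_j}\lesssim\frac{j'\log^2d}{\tau^X}.\tag{4}$$
The symmetric set $A_2\mathcal L_0$ contains a vector of length at least $1$, so $\omega_0\gtrsim1$. If $c_2j'<2$, then (4) gives $\tau^X\lesssim\log^2d$, and the decoy of strength $1$ suffices. Otherwise, set $n=\lfloor c_2j'/2\rfloor\gtrsim j'$.

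*Step 3: a random frame.* The norm $\nu(y)=\mathbb E|y^\top Y|$ satisfies $\nu(y)\le|y|$. By (4), $\mathbb E|Y|\ge j'/\sqrt{2j'}$, so
$$\mathbb E\nu(g)=\sqrt{2/\pi}\,\mathbb E|Y|\ge\sqrt{j'/\pi}.$$
Draw a uniformly random orthonormal frame $v_1,\dots,v_n,o_1,\dots,o_n$ in $\mathbb R^{j'}$. By (F3), (F4), and Markov's inequality, some realization has both of the following properties:

- $\nu\ge|\cdot|/4$ on the span of the frame;
- every point of $A_2\mathcal L_0$ orthogonal to all the $v_i$ has length at most $b:=C\omega_0/\sqrt n$.

Let $V$ have rows $v_i^\top A_2$, and let $u_i=(\sqrt n/b)A_2^\top o_i$. The second property gives (D1).

For any $w$, we can write $u_i^\top Z+w^\top VZ=y^\top Y$, where $y$ lies in the span of the frame and $|y|\ge\sqrt n/b$. The first property and the Paley–Zygmund inequality give $\mathbb P(|y^\top Y|\ge|y|/8)\ge1/64$. So (D2) holds with
$$\Gamma=\frac{\sqrt n}{8b}\gtrsim\frac n{\omega_0}\gtrsim\frac{\tau^X}{\log^2d}.$$

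*The case of $L_p$ balls with $p\ge2$.* Let $j=\lfloor\min\{p,\log_2D\}\rfloor$. If $j<4$, use the decoy of strength $1$. Otherwise, embed $\mathbb R^j$ in $X$ by $\iota(x)=\frac12(\sigma^\top x)_{\sigma\in\{\pm1\}^j}$, padded with zeros. Since $2^{j/p}\le2$,
$$\|x\|_1/2\le\|\iota(x)\|_p\le\|x\|_1.$$
Transport the $j$-dimensional $L_1$ decoy from the proof of Theorem 1 to the image of $\iota$, and halve its functionals $u_i$. Extend its maps linearly to $X$, and append rows to $V$ whose common kernel is the image of $\iota$. The result satisfies (D1) and (D2) with $\Gamma\gtrsim\sqrt j$. ∎

## D Proofs of Section 5

In this appendix, $K$ denotes a constant that depends only on the game and may change between occurrences.

By [1, Proposition 1 and Section 5], a globally observable game with $k^*\ge2$ has $R^*_{T'}=\tilde\Omega(\sqrt{T'})$ and $R^*_{T'}=O(T'^{2/3})$. Therefore, as $T'\to\infty$,
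$$r\le KT'^{-1/3},\qquad T'r\to\infty,\qquad1/\kappa\le K(\log T')^K.\tag{5}$$
We assume that $T'$ is large enough for $r\le1/2$.

The matrix $\Sigma^{1/2}J_b\Sigma^{1/2}$ is the orthogonal projector onto $\operatorname{col}(\Sigma^{1/2}M_b)$. Since $\mathcal C$ is bounded, we have
$$J_b\Sigma J_b=J_b,\qquad M_b^\top\Sigma J_b=M_b^\top,\qquad M_bM_b^\top/K\preceq J_b\preceq\Sigma^{-1}.\tag{6}$$
In particular, suppose that $\pi(b)\ge r/k$ for all $b$. Then $\operatorname{col}(J(\pi))$ contains every feature difference, and $J(\pi)^\dagger\preceq(K/r)I$.

**Proof of Lemma 3.** Since $\Sigma\in\mathcal C$, the matrix $B=\Sigma^{1/2}/\tau$ satisfies $\mathbb E\|Bg\|^2\le1$. Take $\zeta$ from Lemma 4, and put $\theta'=\frac r{4(s+r)}\theta$.

Fix a policy with worst-case regret at most $T'r$ at horizon $T'$. For $h\in\mathcal L/4$, let $P_h$ be the law of its history on i.i.d. copies of $\theta'+h+B\zeta/2\in\mathcal L$. Let $\hat\pi$ be the empirical distribution of its actions. Then
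$$\mathbb E_h\,\Delta_{\theta'+h}(\hat\pi)\le r.\tag{7}$$
Define $\pi=(1-r)\mathbb E_0\hat\pi+r\mathbf 1/k$. By (7), $\Delta_\theta(\pi)\le4(s+r)+2r\le6(s+r)$.

By (6), $M_b^\top h=M_b^\top Bv/2$ for $v=2\tau\Sigma^{1/2}J_bh$, and $|v|^2=4\tau^2h^\top J_bh$. By Lemma 4, the signals of action $b$ under $P_0$ and $P_h$ are thus at squared Hellinger distance at most $108\tau^2h^\top J_bh$. Since $\mathbb E_0\hat\pi\le2\pi$, Lemma 5 gives
$$\operatorname{TV}(P_0,P_{\pm h})\le18\big(\tau^2T'\,h^\top J(\pi)h\big)^{1/3}.$$

Let $a,a'$ have gaps at most $s$, and assume that $x=\psi_a-\psi_{a'}\ne0$. With $c_3=1/1728$, choose
$$h=\frac{c_3}{\tau\sqrt{T'}}\cdot\frac{J(\pi)^\dagger x}{\|x\|_{J(\pi)^\dagger}}.$$
Then $|h|^2\le K/(T'r)$. By (5), $h\in\mathcal L/4$ for large $T'$, uniformly in $\theta$, $\Sigma$, and $s$. The two total variation distances are then at most $1/8$.

By (7) and Markov's inequality, each of the events $\{\Delta_{\theta'\pm h}(\hat\pi)>4r\}$ has $P_0$-probability at most $3/8$. Some realization of $\hat\pi$ avoids both. Its mean feature $\bar\psi$ satisfies
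$$\bar\psi^\top(\theta'+h)\le\psi_{a'}^\top(\theta'+h)+4r,\qquad\bar\psi^\top(\theta'-h)\le\psi_a^\top(\theta'-h)+4r.$$
Adding these gives $x^\top h\le\Delta_{\theta'}(a)+\Delta_{\theta'}(a')+8r\le9r$.

Hence $\|x\|^2_{J(\pi)^\dagger}\le\kappa$ with $C_1=(9/c_3)^2$. Since $x\in\operatorname{col}(J(\pi))$, this is equivalent to $xx^\top\preceq\kappa J(\pi)$. ∎

**Proof of Theorem 3.** Set $\beta=1/(2\log_2k^*)\le1/2$ and $\eta=(\kappa T)^{-1/2}$.

*The update.* Let $q_t$ be the follow-the-regularized-leader iterate on the simplex over $\mathcal A^*$, with learning rate $\eta$ and regularizer
$$F(q)=-\sum_a\frac{q(a)^{1-\beta}}{\beta(1-\beta)}.$$
The iterates have full support, and $F$ has range at most $1/\beta$. If $\eta q_t(a)^\beta|\hat y_t(a)|\le1/3$ for all $t$ and $a$, then every $a'\in\mathcal A^*$ satisfies
$$\sum_t\langle q_t-e_{a'},\hat y_t\rangle\le\frac1{\beta\eta}+\eta\sum_t\sum_aq_t(a)^{1+\beta}\hat y_t(a)^2.\tag{8}$$
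To verify this, start from the standard bound [22, Ch. 28] and maximize its stability term over the positive orthant. By Taylor's theorem for the conjugate of $F$, a coordinate with values $q,y$ contributes at most $\frac\eta2\tilde q^{1+\beta}y^2$. Here $\tilde q=q(1+\vartheta\beta\eta yq^\beta)^{-1/\beta}$ for some $\vartheta\in[0,1]$. Bernoulli's inequality gives $\tilde q\le3q/2$, and (8) follows.

*The program.* Given $q$, let $\Xi_q$ be the set of pairs $(\pi,G)$, where $\pi$ is a distribution on $\mathcal A$ and $G_{a,b}\in\operatorname{col}(M_b)$, such that
$$\pi(b)\ge\frac rk,\qquad\sum_b(G_{a,b}-G_{a',b})=\psi_a-\psi_{a'},\qquad3\eta q(a)^\beta\|G_{a,b}\|_*\le\pi(b)$$
for all $a,a'\in\mathcal A^*$ and $b\in\mathcal A$. This set is convex and compact. For $(\theta,\Sigma')\in\mathcal L\times\mathcal C$, define
$$\Lambda_q(\pi,G;\theta,\Sigma')=\Delta_\theta(\pi)-\Delta_\theta(q)+\eta\sum_{a\in\mathcal A^*}q(a)^{1+\beta}\sum_b\frac{G_{a,b}^\top\Sigma'G_{a,b}}{\pi(b)}.$$

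In round $t$, the policy picks $(\pi,G)\in\Xi_{q_t}$ to minimize $\max_{\theta,\Sigma'}\Lambda_{q_t}$. It draws $A_t\sim\pi$ and sets $\hat y_t(a)=G_{a,A_t}^\top\ell_t/\pi(A_t)$. Each estimate is a linear function of the signal, so the policy is $k^*$-linear. Differences of estimates are unbiased, so (8) gives
$$R_T\le\frac1{\beta\eta}+T\sup_q\ \min_{\Xi_q}\ \max_{\mathcal L\times\mathcal C}\Lambda_q.\tag{9}$$
The function $\Lambda_q$ is continuous, convex in $(\pi,G)$, and linear in $(\theta,\Sigma')$. By the minimax theorem, it suffices to construct a good element of $\Xi_q$ for each fixed $(\theta,\Sigma')$. This also shows that $\Xi_q$ is nonempty.

*The value.* Fix a positive definite $\Sigma_0\in\mathcal C$ that depends only on the game, and put $\Sigma=(\Sigma'+\Sigma_0)/2$. List $\mathcal A^*$ as $a_1,\dots,a_{k^*}$ in nonincreasing order of gap, so that $a^*=a_{k^*}$ is optimal. Set
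$$Q_i=\sum_{j\le i}q(a_j),\qquad x_i=\psi_{a_i}-\psi_{a^*}.$$
Let $\pi_i$ be the distribution given by Lemma 3 for $s=\Delta_\theta(a_i)$, and define
$$\pi=\frac16\sum_iq(a_i)\pi_i+\frac rk\mathbf 1+\Big(\frac56-r\Big)e_{a^*},\qquad G_{a_i,b}=\pi(b)J_bJ(\pi)^\dagger x_i.$$
Then $\Delta_\theta(\pi)\le\Delta_\theta(q)+3r$ and $\sum_bG_{a_i,b}=x_i$.

For every $j\le i$, Lemma 3 gives $x_ix_i^\top\preceq\kappa J(\pi_j)$. Summing with weights $q(a_j)$ gives $Q_ix_ix_i^\top\preceq6\kappa J(\pi)$, and so
$$\|x_i\|^2_{J(\pi)^\dagger}\le6\kappa/Q_i.\tag{10}$$
By (6) and $\Sigma'\preceq2\Sigma$, the inner sum for $a_i$ in $\Lambda_q$ is at most $2\|x_i\|^2_{J(\pi)^\dagger}\le12\kappa/Q_i$. Moreover,
$$\sum_i\frac{q(a_i)^{1+\beta}}{Q_i}\le\sum_iq(a_i)Q_i^{\beta-1}\le\int_0^1u^{\beta-1}\,du=\frac1\beta.$$
Therefore $\Lambda_q\le3r+12\eta\kappa/\beta$.

*Feasibility.* Only the last constraint of $\Xi_q$ remains to be checked. Since $J_b\preceq2\Sigma_0^{-1}$ and $J(\pi)^\dagger\preceq(K/r)I$,
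$$\frac{\|G_{a_i,b}\|_*}{\pi(b)}\le Kr^{-1/2}\|x_i\|_{J(\pi)^\dagger}.$$
By (10), $\|x_i\|^2_{J(\pi)^\dagger}\le\min\{6\kappa/q(a_i),\,K/r\}$. Use the first bound with exponent $\beta$ and the second with exponent $1/2-\beta$. Since $\eta\le(\kappa T')^{-1/2}\le Kr/\kappa$, we obtain
$$\eta q(a_i)^\beta\frac{\|G_{a_i,b}\|_*}{\pi(b)}\le K\eta\kappa^\beta r^{\beta-1}\le Kr^\beta\kappa^{\beta-1}.$$
By (5), this is at most $1/3$ once $T'$ exceeds a threshold that depends only on the game.

Substituting into (9) gives $R_T\le3rT+13\sqrt{\kappa T}/\beta$. The theorem follows from the definitions of $r$, $\kappa$, and $\beta$. ∎
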